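\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DU}{\Delta\mathcal{U}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Si}{Si}

\begin{document}

\title{Rough dependence on uncertainty sets in robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which functions arise as the optimal value of a robust
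convex program when its uncertainty set is scaled. If all the
constraint data are uncertain, then under standard assumptions they
are exactly the integrals of functions that have a positive lower bound
and finite $p$-variation for some $p$. Away from scale zero, robust
linear programs already produce all of them.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A robust optimization problem asks for the best point that is feasible
for every value of the data in an uncertainty set. The book
\cite{BGN09} is a general reference. For a linear program with nominal
data $(\bar A,\bar b)$ and a set $\DU$ of perturbations, scaled by
$\epsilon\ge0$, the robust optimal value is
\begin{equation}\label{eq:LP}
\begin{split}
v(\epsilon):={}&\min_{x\in\R^n}\ c^Tx+d\\
&\text{s.t. }(\bar A+\Delta A)x\le\bar b+\Delta b
\text{ for all }(\Delta A,\Delta b)\in\epsilon\DU.
\end{split}
\end{equation}
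The increase $v(\epsilon)-v(0)$ is the price of robustness
\cite{BS04}. Pang \cite{P10} showed that, under suitable assumptions,
its derivative at $\epsilon=0$ is the value of a tangential problem.
His motivation was the choice of $\epsilon$, and that choice depends on
the whole graph of $v$. We therefore ask: Which functions can $v$ be?
In particular, how much can the marginal price $v'$ oscillate?

If only $\bar b$ is uncertain, then $v$ is convex. If only the objective
is uncertain, as in \cite{CG16}, then $v$ is concave. One might expect
$v$ to be a difference of convex functions in general, so that $v'$ has
bounded variation. This already fails with two variables. The right
notion turns out to be Wiener's $p$-variation. With $n$ variables, $v'$
has finite $p$-variation for every $p>n+1$. Conversely, on a compact
interval of positive scales, every function with finite $p$-variation
and a positive lower bound is the marginal price of a robust linear
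program with $O((p\log 2p)^3)$ variables. These statements are
Corollary \ref{cor:LP} and, for nonlinear convex constraints, Theorem
\ref{thm:main}.

The earlier general results that we know of stop at first order. The
envelope theorems for convex programs and saddle points give absolute
continuity and one-sided derivatives \cite{BS00,MS02}. Chan and Mar
\cite{CM15} prove that the robust value is Lipschitz in the uncertainty
set. For finite linear programs whose matrix depends on a parameter,
\cite{DELM24,BCLL26} exhibit value functions that are neither convex
nor concave, and study how to bound or optimize them. Those functions
are piecewise rational. More generally, semialgebraic data make $v$
piecewise analytic, so our rough examples necessarily use convex sets
that are not semialgebraic.

Section \ref{sec:LP} states the answer for linear programs. In Section
\ref{sec:prelim} we bound the oscillation of a function whose difference
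quotients are enclosed by a kernel of finite rank. Section
\ref{sec:nonlin} passes from robust problems to such kernels and back,
and Section \ref{sec:main} constructs the kernels needed for the main
result. Sections \ref{sec:one} and \ref{sec:dim} treat the case of one
uncertain constraint and the role of the dimension.

\section{Robust linear programming}\label{sec:LP}

Throughout, $I=[\epsilon_0,\epsilon_1]$ with
$0\le\epsilon_0<\epsilon_1$, and the \emph{value function} of a problem
is the restriction of $v$ to $I$. We write $\B$ for the closed Euclidean
unit ball and $\hat x$ for $(x,1)$.

\begin{defn}\label{def:adm}
(Admissible problems) Problem \eqref{eq:LP} is \emph{admissible} if
\begin{enumerate}
\item $\DU$ is compact and convex, and contains $0$;
\item $c\ne0$, and the nominal problem ($\epsilon=0$) has a nonempty
bounded set of minimizers;
\item some point $x'$ satisfies all the constraints strictly when
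$\epsilon=\epsilon_1$.
\end{enumerate}
It is \emph{fully uncertain} if $0\in\intr(\DU)$.
\end{defn}

The $i$th row of the constraint can be written as
\begin{equation}\label{eq:row}
\bar A_ix-\bar b_i+\epsilon\sigma_i(x)\le0,\quad\text{where }
\sigma_i(x):=\max_{(\Delta A,\Delta b)\in\DU}[(\Delta A_i)x-\Delta b_i].
\end{equation}
We call this row \emph{uncertain} if $\sigma_i$ is not identically zero.

\begin{defn}
($p$-variation) For $1\le p<\infty$, a function $g:I\to\R$ has
\emph{finite $p$-variation} if
\[
\sup\Big\{\sum_{i=1}^N|g(t_i)-g(t_{i-1})|^p \Bigm|
N\ge1,\ t_0<\dots<t_N\text{ in }I\Big\}<\infty.
\]
Such a function is bounded and has one-sided limits. Let $\V_p(I)$ be
the class of functions $v(t)=v(\epsilon_0)+\int_{\epsilon_0}^tg$ with
$g$ of finite $p$-variation. Let $\V_p^+(I)$ be the subclass for which
$g$ can be chosen with $\inf g>0$.
\end{defn}

\begin{cor}\label{cor:LP}
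(to Theorem \ref{thm:main}) (Value functions of robust linear programs)
Suppose $\epsilon_0>0$. A function on $I$ is the value function of an
admissible, fully uncertain robust linear program if and only if it
belongs to $\V_p^+(I)$ for some $p<\infty$.
\end{cor}

\begin{proof}
Necessity is part (a) of Theorem \ref{thm:main}, and sufficiency is
part (b).
\end{proof}

\begin{example}
(Possible and impossible marginal prices) Let $I=[1,2]$.

(a) Almost every Brownian path $B$ is H\"older continuous of order
$1/3$ on $I$, so $e^B$ has finite $3$-variation. Hence $e^B$ is the
marginal price of a robust linear program. By Theorem \ref{thm:main},
the numbers of variables and rows can be bounded by an absolute
constant.

(b) Let $g$ be $1$ plus a sum of tent functions with disjoint supports
and heights $1/\log(j+1)$, $j\ge1$. Then $g$ is continuous, and its
$p$-variation is infinite for every $p$. Its integral is a strictly
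increasing $\mathcal C^1$ function that is not the value function of an
admissible problem in any dimension.
\end{example}

\section{Preliminaries on difference quotients}\label{sec:prelim}

In this section $v:I\to\R$ is an arbitrary function. For $s\ne t$, put
\[
D(s,t):=\frac{v(t)-v(s)}{t-s}.
\]

\begin{defn}
(Envelope pairs) An \emph{envelope pair of size $k$} for $v$ consists
of bounded maps $y,h:I\to\R^k$ such that
\begin{equation}\label{eq:env}
v(t)-v(s)\ge(t-s)\,y(s)^Th(t)\quad\text{for all }s,t\in I.
\end{equation}
The pair is \emph{positive} if all coordinates of $y$ and $h$ are
bounded below by a positive constant.
\end{defn}

With $M(s,t):=y(s)^Th(t)$, condition \eqref{eq:env} says that
\begin{equation}\label{eq:sandwich}
M(s,t)\le D(s,t)\le M(t,s)\quad\text{whenever }s<t.
\end{equation}
In particular, $v$ is Lipschitz. Inequalities of this kind are the usual
starting point for envelope theorems \cite{BS00,MS02}. What we exploit
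is the finite rank of $M$. No continuity of $y$ or $h$ is assumed.

\begin{prop}\label{pro:var}
(Finite rank limits oscillation) Suppose $v$ has an envelope pair of
size $k\ge1$. Then $v$ has one-sided derivatives everywhere. Its right
derivative, extended to $\epsilon_1$ by the left derivative, has finite
$p$-variation for every $p>k$. In particular, $v\in\V_p(I)$ for every
$p>k$.
\end{prop}

\begin{proof}
After scaling $y$, $h$ and $v$, we may assume that $z(t):=(y(t),h(t))$
has norm at most $1$. For an open interval $J\subset I$, let $\osc(J)$
be the diameter of $\{D(s,t)\mid s,t\in J,\ s\ne t\}$. Call $J$
\emph{$\delta$-rough} if $\osc(J)>\delta$. Let $N(\delta)$ be the
supremum of the sizes of families of disjoint $\delta$-rough intervals.
The first three steps estimate $N(\delta)$.

\textbf{Step 1: The kernel $M$ is close to $D$ on the cells of a small
partition.}

Define
\[
C_t:=\bigcup_{r\in I,\ r\ge t}\R_+z(r)\subset\R^{2k},\qquad
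\Phi(t):=\int_{5\B}\dist(\xi,C_t)^2\,d\xi.
\]
The sets $C_t$ decrease, so the integrand is nondecreasing in $t$.
Hence $\Phi$ is nondecreasing, and it is clearly bounded. We claim that
\begin{equation}\label{eq:control}
\Phi(t)-\Phi(s)\ge c_k\,[M(t,s)-M(s,t)]^k\quad\text{for }s<t,
\end{equation}
where $c_k>0$ depends only on $k$.

Let $\omega:=M(t,s)-M(s,t)$, which we may assume is positive. The vector
$\zeta:=(-h(t),y(t))$ satisfies $\zeta^Tz(r)=M(t,r)-M(r,t)$. This is at
most $0$ for $r\ge t$, and equals $\omega$ for $r=s$. Put
$\nu:=\zeta/|\zeta|$ and $e:=z(s)/|z(s)|$. Then
\[
e=\mu\nu+\sqrt{1-\mu^2}\,\nu'
\]
for some $\mu\in[\omega,1]$ and some unit vector $\nu'\perp\nu$.
Consider the points
\[
\xi=\alpha\nu+\beta\nu'+\xi',\qquad
\alpha\in[3,4],\quad\beta\in[1,2],\quad
\xi'\perp\nu,\nu',\quad|\xi'|^2\le\omega.
\]
They form a subset of $5\B$ whose volume is a constant times
$\omega^{k-1}$. Since $C_t$ lies in the halfspace
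$\{u\mid\nu^Tu\le0\}$ and $C_s$ contains $\R_+e$, each of them satisfies
\begin{align*}
\dist(\xi,C_t)^2-\dist(\xi,C_s)^2
&\ge\alpha^2-|\xi|^2+(e^T\xi)^2\\
&=(\alpha^2-\beta^2)\mu^2+2\alpha\beta\mu\sqrt{1-\mu^2}-|\xi'|^2\\
&\ge5\mu\big(\mu+\sqrt{1-\mu^2}\big)-\omega\ \ge\ 4\omega.
\end{align*}
This proves \eqref{eq:control}.

Let $\eta\in(0,1)$. By removing $O(\eta^{-k})$ points, we can cut $I$
into open intervals, called \emph{cells}, on each of which $\Phi$ varies
by at most $c_k\eta^k$. By \eqref{eq:sandwich} and \eqref{eq:control},
\begin{equation}\label{eq:cell}
|M(s,t)-D(s,t)|\le\eta\quad
\text{for distinct $s,t$ in the same cell.}
\end{equation}

\textbf{Step 2: Counting rough intervals in one cell.}

Let $\delta$ be small, and take $\ell:=\lceil\log^2(1/\delta)\rceil$ and
$\eta:=\delta/\ell$. Let $J$ be a cell and
$R:=\lceil\osc(J)/\eta\rceil$. We show that $J$ cannot contain
$\ell(2R+1)$ disjoint $\delta$-rough intervals.

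Suppose that it does. Call a shortest one $J_\ell$, and discard it along
with all those at distance less than $R|J_\ell|$ from it. There are at
most $R$ of these on each side. Repeating this with the remaining
intervals gives $J_\ell,J_{\ell-1},\dots,J_1$ such that
\begin{equation}\label{eq:sep}
\dist(J_i,J_j)\ge R|J_j|\quad\text{for }i<j.
\end{equation}
Each $J_j$ contains two pairs of points whose difference quotients
differ by more than $\delta$. By continuity, the four points can be
taken distinct. Changing one point at a time, we find distinct
$s_j,t_j,t_j'\in J_j$ with
\[
|D(s_j,t_j)-D(s_j,t_j')|\ge\delta/2.
\]
For $i<j$, on the other hand, \eqref{eq:sep} gives
\[
|D(s_i,t_j)-D(s_i,t_j')|
=\Big|\frac{t_j-t_j'}{t_j-s_i}\Big|\,|D(t_j,t_j')-D(s_i,t_j')|
\le\frac{\osc(J)}R\le\eta.
\]
Put $u_j:=y(s_j)$ and $w_j:=h(t_j)-h(t_j')$, so that $|u_j|\le1$ and
$|w_j|\le2$. By \eqref{eq:cell},
\[
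|u_j^Tw_j|\ge\delta/2-2\eta\ge\delta/4,\qquad
|u_i^Tw_j|\le3\eta\quad\text{for }i<j.
\]

We now use the determinant argument that bounds the eluder dimension of
linear functions \cite{RV13}. Let
$G_j:=\eta^2\,\mathrm{Id}+\sum_{i<j}u_iu_i^T$. For small $\delta$,
\[
w_j^TG_jw_j\le9\ell\eta^2\le\delta^2/16.
\]
The Cauchy--Schwarz inequality then gives $u_j^TG_j^{-1}u_j\ge1$, and so
\[
\det G_{j+1}=(1+u_j^TG_j^{-1}u_j)\det G_j\ge2\det G_j.
\]
Hence $2^\ell\eta^{2k}\le\det G_{\ell+1}\le(\eta^2+\ell)^k$, that is,
$2^\ell\le(1+\ell^3/\delta^2)^k$. This is false once $\delta$ is below a
threshold depending only on $k$.

\textbf{Step 3: $N(\delta)=O(\delta^{-q})$ for every $q>k$.}

An open interval either lies in a cell or contains one of the removed
points. Step 2 therefore gives
\begin{equation}\label{eq:count}
N(\delta)\le O(\ell\eta^{-k})
+\frac{2\ell}\eta\sum_{\text{cells }J}\osc(J).
\end{equation}
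Let $q_*$ be the infimum of the $q>k$ for which
$N(\delta)=O(\delta^{-q})$. Since $D$ is bounded, \eqref{eq:count} shows
that $q_*\le k+1$.

Take any $q>q_*$. In any family of disjoint intervals, the $i$th largest
oscillation is $O(i^{-1/q})$, with a constant independent of the family.
Since $q>1$ and there are $O(\eta^{-k})$ cells, the sum in
\eqref{eq:count} is $O(\eta^{-k(1-1/q)})$. As $k+1-k/q>k$, we conclude
that $q_*\le k+1-k/q$. Letting $q\searrow q_*$ gives
$(q_*-1)(q_*-k)\le0$, so $q_*=k$.

\textbf{Step 4: The derivative.}

Let $p>k$. By Step 3, the sums $\sum_i\osc(J_i)^p$ over disjoint families
are uniformly bounded. For $t<\epsilon_1$ we have
$\osc((t,t+u))\to0$ as $u\searrow0$. Otherwise, for some $\delta>0$,
every $(t,t+u)$ would contain a $\delta$-rough interval with left end
greater than $t$, and $N(\delta)$ would be infinite. So right
derivatives exist, and the same argument applies to left derivatives.

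Let $g$ be the derivative described in the statement. For
$t_0<\dots<t_N$ and $1\le i<N$, we have
\[
|g(t_i)-g(t_{i-1})|\le\osc((t_{i-1},t_{i+1})).
\]
These intervals form two disjoint families, according to the parity of
$i$, and the last increment of $g$ is bounded. Hence $g$ has finite
$p$-variation. Since $v$ is Lipschitz, it is an integral of $g$.
\end{proof}

\section{Robust nonlinear programming}\label{sec:nonlin}

Following \cite{P10}, we now allow constraints given by a set $Q$:
\begin{equation}\label{eq:NLP}
\begin{split}
v(\epsilon):={}&\min_{x\in\R^n}\ c^Tx+d\\
&\text{s.t. }(\bar A+\Delta A)x-(\bar b+\Delta b)\in Q
\text{ for all }(\Delta A,\Delta b)\in\epsilon\DU.
\end{split}
\end{equation}
We always assume that $Q$ is closed and convex. Definition \ref{def:adm}
applies, with strict feasibility meaning membership in $\intr(Q)$.
Linear programs are the case $Q=\R^m_-$.

\begin{prop}\label{pro:mult}
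(From robust problems to envelope pairs) Let $v$ be the value function
of an admissible problem \eqref{eq:NLP}.
\begin{enumerate}
\item[(a)] The function $v$ has an envelope pair of size $n+1$.
\item[(b)] If the problem is linear with at most $k$ uncertain rows,
then $v$ has an envelope pair of size $k$.
\item[(c)] If the problem is fully uncertain, then $\inf D>0$.
\end{enumerate}
\end{prop}

\begin{proof}
The feasible sets are closed, decrease with $\epsilon$, and contain
$x'$. By convexity and condition (2), the nominally feasible points with
$c^Tx\le c^Tx'$ form a compact set. So there is a minimizer $x_s$ at
each scale $s\in I$, and these minimizers are bounded.

\textbf{Part (a):} By condition (2), $Q$ is not the whole space. Let
$\rho$ be the signed distance to its boundary, negative inside. This
function is convex and Lipschitz, and therefore so is
\[
H(x,w):=\max_{(\Delta A,\Delta b)\in\DU}
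\rho\big(\bar Ax-\bar b+[\Delta A,\,-\Delta b]\,w\big),
\qquad(x,w)\in\R^n\times\R^{n+1}.
\]
The constraint at scale $s$ is $H(x,s\hat x)\le0$, and
$H(x',s\hat x')\le H(x',\epsilon_1\hat x')<0$. By
\cite[Theorems 28.2 and 28.3]{R70}, there is a multiplier
$\lambda_s\ge0$ such that $\lambda_sH(x_s,s\hat x_s)=0$ and $x_s$
minimizes $c^Tx+\lambda_sH(x,s\hat x)$. Comparing with $x=x'$ shows that
the $\lambda_s$ are bounded.

By the chain rule \cite[Theorem 23.9]{R70}, $\lambda_sH$ has a
subgradient $(a_s,y(s))$ at $(x_s,s\hat x_s)$ such that
\[
(c+a_s)^T\xi+s\,y(s)^T(\xi,0)=0\quad\text{for all }\xi\in\R^n.
\]
The vectors $y(s)$ are bounded because $H$ is Lipschitz. For $t\in I$,
\begin{align*}
0\ge\lambda_sH(x_t,t\hat x_t)
&\ge a_s^T(x_t-x_s)+y(s)^T(t\hat x_t-s\hat x_s)\\
&=-c^T(x_t-x_s)+(t-s)\,y(s)^T\hat x_t.
\end{align*}
This is \eqref{eq:env} with $h(t):=\hat x_t$.

\textbf{Part (b):} Let $y(s)\ge0$ be a vector of multipliers for the
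constraints \eqref{eq:row} at scale $s$, so that
\[
v(s)\le c^Tx+d+y(s)^T[\bar Ax-\bar b+s\sigma(x)]\quad\text{for all }x.
\]
Taking $x=x'$ shows that the $y(s)$ are bounded. Taking $x=x_t$, and
using $\bar Ax_t-\bar b\le-t\sigma(x_t)$, gives \eqref{eq:env} with
$h(t):=\sigma(x_t)$. Only the uncertain rows contribute to
$y(s)^Th(t)$.

\textbf{Part (c):} Suppose $\kappa\B\subset\DU$ with $\kappa>0$, and let
$s<t$. By convexity, $s\DU+(t-s)\kappa\B\subset t\DU$. So for every
$(\Delta A,\Delta b)\in s\DU$, the set $Q$ contains the ball of radius
$(t-s)\kappa$ about $(\bar A+\Delta A)x_t-(\bar b+\Delta b)$. It follows
that $x_t-\mu(t-s)c$ is feasible at scale $s$, for some $\mu>0$
independent of $s$ and $t$. Thus $D(s,t)\ge\mu|c|^2$.
\end{proof}

For positive pairs, the construction can be reversed.

\begin{prop}\label{pro:real}
(From envelope pairs to robust problems) Suppose $v:I\to\R$ has a
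positive envelope pair of size $k$.
\begin{enumerate}
\item[(a)] The function $v$ is the value function of an admissible,
fully uncertain problem \eqref{eq:NLP} with $k+1$ variables.
\item[(b)] If $\epsilon_0>0$, then $v$ is the value function of an
admissible linear problem with $2k$ variables and $3k$ rows, whose
nominal minimizer is unique and nondegenerate. This problem can be
chosen either to be fully uncertain or to have only $k$ uncertain rows.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Part (a):} The variables are $x=(z,w)\in\R\times\R^k$, and the
objective is $z$. Put $\bar Ax:=(z,w,0)$, $Ex:=(0,0,w)$ and $\bar b:=0$.
For a small $\kappa>0$, let
\begin{align*}
Q_0&:=\{(z,w,r)\mid z\ge v(s)+y(s)^T(r-sw)\text{ for all }s\in I\},\\
\DU&:=\conv\big(\{(E,0)\}\cup\kappa\B\big).
\end{align*}
Consider first the problem with $Q=Q_0$. A point that is feasible at
scale $t$ has $(z,w,tw)\in Q_0$, and the inequality with $s=t$ gives
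$z\ge v(t)$.

We check that $x_t:=(v(t),h(t))$ is feasible at scale $t$. We have
$(\bar A+tE)x_t\in Q_0$ by \eqref{eq:env}. At $\bar Ax_t$, the
inequality with index $s$ has slack
\[
v(t)-v(s)+sM(s,t)\ge tM(s,t)\ge t\inf M,
\]
and $\inf M>0$. The points $x_t$ and the coefficients of the
inequalities are bounded. So if $\kappa$ is small, independently of $t$,
then $x_t$ is feasible for all perturbations in $t\kappa\B$. By
convexity, it is feasible for all of $t\DU$.

For small $\kappa$, the point $x':=x_{\epsilon_1}+(1,0)$ has slack at
least $1/2$ in every inequality under every perturbation in
$\epsilon_1\DU$, so it is strictly feasible. Finally, take
$Q:=Q_0\cap R\B$ with $R$ large. The points $x_t$ stay feasible, $x'$
stays strictly feasible, and the nominal feasible set becomes compact.

\textbf{Part (b):} The variables are
$x=(z,r_1,\dots,r_k,w_2,\dots,w_k)$, and the objective is $z$. Put
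$F_i(x):=w_i$ for $2\le i\le k$, and
\[
F_1(x):=\sup_{s\in I}
\frac{v(s)-z+y(s)^Tr-s\sum_{i\ge2}y_i(s)w_i}{s\,y_1(s)}.
\]
The denominators are bounded away from zero. So each $F_i$ is the
supremum of the functions $(\Delta A_i)x-\Delta b_i$ over a bounded set
of coefficients $(\Delta A_i,\Delta b_i)$. Let $\DU_i$ be the closed
convex hull of this set and $\kappa\B$, where $\kappa\ge0$. We attach
$\DU_i$ to the nominal row $-r_i\le0$. The robust form of this row is
\begin{equation}\label{eq:first}
\epsilon\max\{F_i(x),\kappa|\hat x|\}\le r_i,\qquad1\le i\le k.
\end{equation}
If $x$ satisfies \eqref{eq:first} at scale $t\in I$, then the term $s=t$
of $F_1$ gives
\[
z\ge v(t)+\sum_{i\ge2}y_i(t)(r_i-tw_i)\ge v(t).
\]
By \eqref{eq:env}, the point $x_t:=(v(t),th(t),h_2(t),\dots,h_k(t))$
satisfies $F_i(x_t)\le h_i(t)$ for all $i$. Obtain $x'$ from
$x_{\epsilon_1}$ by adding $1$ to each $r_i$ and $\sup_s\sum_iy_i(s)$ to
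$z$. Then $F_i(x')\le h_i(\epsilon_1)$ for all $i$. The coordinates of
$h$ are bounded away from zero. So for all small $\kappa\ge0$, each
$x_t$ satisfies \eqref{eq:first} at scale $t$, and $x'$ satisfies it
strictly at scale $\epsilon_1$.

Write $\xi:=(r_1-1,\dots,r_k-1,w_2,\dots,w_k)$, and add the $2k$ rows
\[
\xi_j\le z+R\quad(1\le j\le2k-1),\qquad-\sum_j\xi_j\le z+R,
\]
each with uncertainty set $\kappa\B$. Let $\DU$ be the product of the
$3k$ row sets. For large $R$, the new rows hold strictly at $x'$ and at
every $x_t$, so the value function is $v$. Their sum gives $z\ge-R$ in
the nominal problem, with equality only if $\xi=0$. At that point the
$2k$ new rows are active and linearly independent, and the first $k$
rows are slack. Hence the nominal minimizer is unique and nondegenerate.
The two versions of the problem are given by $\kappa>0$ and $\kappa=0$.
\end{proof}

\section{Main result: Characterization of the value
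functions}\label{sec:main}

To enclose the difference quotients of a rough function as in
\eqref{eq:sandwich}, we need a kernel of finite rank that changes sign
very steeply across the diagonal. We begin with a short sine sum that
stays positive on a long interval. The random choice of frequencies
follows Bourgain \cite{Bo84}. See \cite{ALSV13} for related low rank
approximations of triangular matrices.

\begin{lem}\label{lem:sine}
(Positive sine sums) Let $\Lambda\ge2$ and $L:=\log(2\Lambda)$. There
are $N=O(L^3)$ numbers $\omega_1,\dots,\omega_N\in(0,1]$ such that
\[
\psi(u):=\frac1N\sum_{l=1}^N\sin(\omega_lu)\ge\frac{\min(1,u)}{5L}
\quad\text{for }0\le u\le\Lambda.
\]
\end{lem}

\begin{proof}
Choose the $\omega_l$ independently, with density $1/(L\omega)$ on
$[1/(2\Lambda),1]$. The sine integral
$\Si(u)=\int_0^ur^{-1}\sin r\,dr$ is at most $u$ for $u\ge0$, and at
least $0.9$ for $u\ge1$. Hence for $1\le u\le\Lambda$,
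\[
\mathbb E\,\psi(u)=\frac{\Si(u)-\Si(u/(2\Lambda))}L\ge\frac{0.4}L.
\]
By Hoeffding's inequality, the event $\psi(u)<0.3/L$ has probability at
most $\exp(-N/(200L^2))$. The interval $[1,\Lambda]$ contains at most
$10L\Lambda$ points $1+j/(10L)$ with $j$ an integer. If
$N>200L^2\log(10L\Lambda)$, then some choice of frequencies has
$\psi\ge0.3/L$ at all of these points. As $\psi$ is $1$-Lipschitz, we
get $\psi\ge0.2/L$ on $[1,\Lambda]$. On $[0,1]$, concavity gives
$\psi(u)\ge u\psi(1)$.
\end{proof}

Next we superpose infinitely many rescaled copies of this sum in the
same coordinates, as in Assouad's embedding theorem \cite{As83}. A
correction $P$ controls the interference between the scales. It plays
the part of the area term in the lift of a H\"older path to a rough path
\cite{LV07}. Related curves, along which this area has a fixed sign, are
studied by Antonelli and Young \cite{AY24,AY26} as vertical curves in
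Heisenberg groups. We need an arbitrarily small H\"older exponent,
together with a bound on the dimension.

\begin{lem}\label{lem:kernel}
(Steep kernels of finite rank) For every $p\ge2$, there are
$k=O((p\log p)^3)$ and bounded maps $\alpha,\beta:[0,1]\to\R^k$ such
that $K(s,t):=\alpha(s)^T\beta(t)$ satisfies
\[
K(s,t)=-K(t,s)\ge(s-t)^{1/p}\quad\text{for }s\ge t.
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:sine} with $\Lambda:=p^{30p}$, and put
$\theta:=1/(50L)$. Then $\Lambda^{-1/p}\le\theta^2$, and
$\psi(u)\ge10\theta\min(1,u)$ on $[0,\Lambda]$.

On $\mathbb C^N$, consider the antisymmetric real bilinear form
$\Omega(\xi,\zeta):=\operatorname{Im}\sum_l\xi_l\bar\zeta_l$. For
$j\ge1$, define the unit vectors
\[
\phi_j(t):=N^{-1/2}\big(\exp(\mathrm i\,\omega_l\Lambda^jt)\big)_{l=1}^N.
\]
For $u:=s-t>0$, they satisfy
\[
\Omega(\phi_j(s),\phi_j(t))=\psi(\Lambda^ju),\qquad
|\phi_j(s)-\phi_j(t)|\le2\min(1,\Lambda^ju).
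\]
Define the bounded functions
\[
Z(t):=\sum_{j\ge1}\theta^j\phi_j(t),\qquad
P(t):=\sum_{1\le j<j'}\theta^{j+j'}\,\Omega(\phi_j(t),\phi_{j'}(t)),
\]
and let
\[
K_0(s,t):=\Omega(Z(s),Z(t))+P(s)-P(t).
\]
This kernel is antisymmetric. It is a sum of $2N+2$ products of a
bounded function of $s$ and a bounded function of $t$.

Collecting the four terms that belong to each pair $j<j'$ gives
$K_0(s,t)=\sum_{j\ge1}\theta^{2j}T_j$, where
\[
T_j:=\psi(\Lambda^ju)+\sum_{j'>j}\theta^{j'-j}\,
\Omega\big(\phi_j(s)-\phi_j(t),\ \phi_{j'}(s)+\phi_{j'}(t)\big).
\]
The last sum has absolute value at most $8\theta\min(1,\Lambda^ju)$. Let
$J\ge1$ be the integer with $1<\Lambda^Ju\le\Lambda$. Then $T_j\ge0$ for
$j<J$, $T_J\ge2\theta$, and $T_j\ge-2$ for $j>J$. Therefore
\[
K_0(s,t)\ge\theta^{2J}\Big(2\theta-\frac{2\theta^2}{1-\theta^2}\Big)
\ge\theta^{2J+1}.
\]
Since $u^{1/p}\le\Lambda^{-(J-1)/p}\le\theta^{2J-2}$, the kernel
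$K:=\theta^{-3}K_0$ has the required properties.
\end{proof}

We can now answer the question in the introduction.

\begin{thm}\label{thm:main}
(Value functions of robust convex programs) There is an absolute
constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] The value function of an admissible problem \eqref{eq:NLP}
with $n$ variables belongs to $\V_p(I)$ for every $p>n+1$. For a linear
problem with at most $k$ uncertain rows, where $k\ge1$, this holds for
every $p>k$. If the problem is fully uncertain, then $\V_p(I)$ can be
replaced by $\V_p^+(I)$.
\item[(b)] For $p\ge1$, every function in $\V_p^+(I)$ is the value
function of an admissible, fully uncertain problem \eqref{eq:NLP} with
at most $C(p\log2p)^3$ variables. If $\epsilon_0>0$, this problem can be
taken to be linear, with at most $C(p\log2p)^3$ rows and a unique,
nondegenerate nominal minimizer.
\end{enumerate}
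In particular, the value functions of admissible, fully uncertain
problems \eqref{eq:NLP} are exactly the members of
$\bigcup_{p<\infty}\V_p^+(I)$.
\end{thm}

\begin{proof}
Part (a) follows from Propositions \ref{pro:mult} and \ref{pro:var}. For
part (b), let $v$ be an integral of $g$, where $g$ has finite
$p$-variation and $\inf g>0$. By Proposition \ref{pro:real}, it suffices
to find a positive envelope pair for $v$ of size $O((p\log2p)^3)$.

\textbf{Step 1: A change of parameter.}

The function $f:=\log g$ also has finite $p$-variation. Let $V(t)$ be
the supremum of $\sum_i|f(t_i)-f(t_{i-1})|^p$ over increasing sequences
in $[\epsilon_0,t]$. Then $|f(t)-f(s)|^p\le V(t)-V(s)$ for $s<t$. The
function $\tau:=V/(1+V(\epsilon_1))$ is nondecreasing, with values in
$[0,1]$. Since $D(s,t)$ is the average of $g$ between $s$ and $t$, there
is a constant $C_0$ such that
\begin{equation}\label{eq:logD}
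|\log D(s,t)-\log g(s)|\le C_0|\tau(s)-\tau(t)|^{1/p}
\quad\text{for }s\ne t.
\end{equation}

\textbf{Step 2: A kernel with positive factors.}

Take $k$, $\alpha$, $\beta$ and $K$ from Lemma \ref{lem:kernel}, with
$2p$ in place of $p$. Multiply $\alpha$ and $\beta$ by a positive
constant so that their coordinates lie in $[-1/2,1/2]$. Then
\[
W(s,t):=\frac1{2k}\sum_{i=1}^k
\big[(1+\alpha_i(s))(1+\beta_i(t))+(1-\alpha_i(s))(1-\beta_i(t))\big]
\]
equals $1+\kappa K(s,t)$ for some $\kappa>0$, and $|\kappa K|\le1/4$. So
for $0\le t\le s\le1$,
\begin{equation}\label{eq:W}
\log W(s,t)\ge\frac\kappa2(s-t)^{1/(2p)},\qquad
\log W(t,s)\le-\frac\kappa2(s-t)^{1/(2p)}.
\end{equation}

\textbf{Step 3: The envelope pair.}

For $u$ near $0$ we have $\frac\kappa2u^{1/(2p)}\ge C_0u^{1/p}$. So we
can choose $\lambda>0$ with
\begin{equation}\label{eq:lambda}
\lambda u+\frac\kappa2u^{1/(2p)}\ge C_0u^{1/p}
\quad\text{for all }u\in[0,1].
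\end{equation}
For $s,t\in I$, define
\[
M(s,t):=g(s)\,e^{\lambda\tau(s)}\,e^{-\lambda\tau(t)}\,
W(\tau(s),\tau(t)).
\]
By \eqref{eq:logD}, \eqref{eq:W} and \eqref{eq:lambda}, we have
$M(s,t)\ge D(s,t)$ for $s>t$ and $M(s,t)\le D(s,t)$ for $s<t$. This is
\eqref{eq:sandwich}. Moreover, $M$ is a sum of $2k$ products
$y_i(s)h_i(t)$ whose factors lie between positive constants. Thus $v$
has a positive envelope pair of size $2k=O((p\log2p)^3)$.
\end{proof}

\begin{rem}
(Linear programs at scale zero) The assumption $\epsilon_0>0$ cannot be
dropped for linear problems. Suppose $\epsilon_0=0$, and let $X$ and $Y$
be the compact sets of nominal minimizers and multipliers. Any elements
of $X$ and $Y$ can serve as $x_0$ and $y(0)$ in the proof of Proposition
\ref{pro:mult}(b), so
\[
\max_{y\in Y}y^T\sigma(x_t)\le D(0,t)\le\min_{x\in X}y(t)^T\sigma(x).
\]
The point $x_t$ is nominally feasible, with objective value
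$v(0)+O(t)$. The multiplier $y(t)\ge0$ satisfies $c+\bar A^Ty(t)=O(t)$
and $y(t)^T(\bar b-\bar Ax_0)=O(t)$. By Hoffman's theorem \cite{Ho52},
the distance to a fixed nonempty polyhedron is at most a constant times
the violation of its constraints. So $x_t$ and $y(t)$ are within $O(t)$
of $X$ and $Y$. Since $\max_Y\min_X\le\min_X\max_Y$, it follows that
\[
v(t)=v(0)+t\min_{x\in X}\max_{y\in Y}y^T\sigma(x)+O(t^2).
\]
Thus on $[0,1]$, the function $t+t^{3/2}$ is the value function of an
admissible convex problem, but of no admissible linear problem.
\end{rem}

\section{Second order behavior with one uncertain
constraint}\label{sec:one}

For a linear problem with one uncertain row, Theorem \ref{thm:main}
gives $v\in\V_p(I)$ for every $p>1$. This range is sharp. In fact,
second order sensitivity analysis can fail at every scale in the
interior of $I$.

\begin{prop}
(No second order expansion) Suppose $\epsilon_0>0$. There is an
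admissible robust linear program with two variables and three rows, only
one of them uncertain, whose value function is
\[
v(t)=2t+\sum_{j\ge1}4^{-j}\sin(2^jt).
\]
This function has no second order Taylor expansion at any interior point
of $I$. In particular, $v\notin\V_1(I)$, and $v$ is not a difference of
convex functions on any subinterval.
\end{prop}

\begin{proof}
The derivative $g(t)=2+\sum_j2^{-j}\cos(2^jt)$ takes values in $[1,3]$.
Let $u:=|t-s|$. Estimating term by term, with the error bound of the
trapezoidal rule in the first line, we get
\begin{align*}
\big|D(s,t)-\tfrac12(g(s)+g(t))\big|
&\le\sum_j2^{-j}\min(2,4^ju^2)=O(u),\\
|g(s)-g(t)|&\le\sum_j2^{-j}\min(2,2^ju)=O(\sqrt u).
\end{align*}
By the second line, the arithmetic and geometric means of $g(s)$ and
$g(t)$ differ by $O(u)$. So for some $\lambda>0$,
\[
\big|\log D(s,t)-\log\sqrt{g(s)g(t)}\big|\le\lambda|t-s|.
\]
Hence $y(s):=\sqrt{g(s)}\,e^{\lambda s}$ and
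$h(t):=\sqrt{g(t)}\,e^{-\lambda t}$ form a positive envelope pair of
size $1$. Proposition \ref{pro:real}(b) provides the linear program.

The rest is the classical argument for lacunary series
\cite[Chapter V]{Ka04}. Extend $v$ to $\R$ by its formula. Choose a
Schwartz function $\chi$ such that $\int e^{\mathrm i\omega u}\chi(u)\,du$
equals $1$ at $\omega=1$ and vanishes outside $(1/2,2)$. Then $\chi$
annihilates polynomials, and
\[
\Big|\int v(t+2^{-j}u)\chi(u)\,du\Big|=\tfrac12\,4^{-j}
\quad\text{for all }t\text{ and all }j\ge1.
\]
If $v(t+u)$ were a quadratic in $u$ plus $o(u^2)$, then the remainder
would be $O(u^2)$ on all of $\R$. Dominated convergence would make the
integral $o(4^{-j})$, a contradiction. The last assertion follows
because members of $\V_1(I)$ and convex functions have second order
expansions almost everywhere.
\end{proof}

\section{Dependence on the number of variables}\label{sec:dim}

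The exponent $p$ governs how well the graph of $v$ can be drawn from
finitely many robust optimal values. Let $e_N(v)$ be the infimum of the
uniform errors of piecewise linear interpolants of $v$ with at most $N$
nodes.

\begin{prop}\label{pro:interp}
(Interpolation error) If $v\in\V_p(I)$, then
$e_N(v)=O(N^{-1-1/p})$. For each $p>1$, there is a $v\in\V_p^+(I)$ for
which $e_N(v)=O(N^{-1-1/q})$ fails for every $q\in[1,p)$.
\end{prop}

\begin{proof}
Define $V$ as in Step 1 of the proof of Theorem \ref{thm:main}, with $g$
in place of $f$. With $O(N)$ nodes, we can cut $I$ into open intervals
of length $O(1/N)$ on which $V$ varies by $O(1/N)$. On each of them $g$
varies by $O(N^{-1/p})$, which gives the upper bound.

For the second assertion, choose disjoint intervals $I_j\subset I$ of
length $|I|/(2j^2)$, $j\ge1$, and split $I_j$ into $2^j$ equal parts. Let
$g$ be $2+j^{-2}2^{-j/p}$ on the first half of each part,
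$2-j^{-2}2^{-j/p}$ on the second half, and $2$ elsewhere. Since
$\sum_j2^j(j^{-2}2^{-j/p})^p<\infty$, an integral $v$ of $g$ belongs to
$\V_p^+(I)$. An interpolant with fewer than $2^j$ nodes is affine on
some part of $I_j$. Its error there is at least a positive constant
times $j^{-4}2^{-j(1+1/p)}$.
\end{proof}

\begin{cor}
(The critical exponent) Let $p_*(n)$ be the infimum of the $p$ such that
$\V_p(I)$ contains the value function of every admissible problem with
at most $n$ variables. There is an absolute constant $c_0>0$ such that,
for all large $n$,
\[
c_0\,\frac{n^{1/3}}{\log n}\le p_*(n)\le n+1.
\]
If $\epsilon_0>0$, the same bounds hold when only linear problems are
allowed.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:main}(a). Put
$p:=c_0n^{1/3}/\log n$, with $c_0$ so small that $C(p\log2p)^3\le n$ for
large $n$. The function constructed in Proposition \ref{pro:interp} lies
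in no $\V_q(I)$ with $q<p$. By Theorem \ref{thm:main}(b), it is a value
function in at most $n$ variables.
\end{proof}

Every admissible problem therefore has $e_N(v)=O(N^{-1-\delta})$ for
some $\delta>0$, which is better than Lipschitz continuity alone would
give. However, no single $\delta>0$ works for all robust linear
programs. We have not determined the order of growth of $p_*(n)$ between
the two bounds above.

\end{document}
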